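\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\cP}{\mathcal P}
\newcommand{\e}{\mathbf e}

\begin{document}
\title[The cost of dropping self-loops]{The cost of dropping self-loops in distributed optimization over time-varying directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi, Kim and Yun showed that decentralized subgradient descent still converges when the usual assumptions of connectivity and self-loops are replaced by positivity of products of the consensus matrices. We determine what this generality costs when $N$ agents switch arbitrarily among finitely many matrices whose positive entries are at least $p$. With self-loops, the relevant constants are powers of $1/p$ with exponent less than $N$. Without them, the worst-case exponent is exactly $2^N-2$, both for the step-size correction and for the number of iterations, and no choice of step-sizes avoids a doubly exponential running time. The exponent for the consensus time is different: up to absolute constant factors it is $\binom{N}{\lfloor N/3\rfloor}$, which grows like $(1.8898\ldots)^N/\sqrt N$. This is exponentially smaller than the bound given by the scrambling index.
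\end{abstract}

\maketitle

\section{Introduction}
Suppose that each of $N\geq2$ agents holds a convex function $f_i:\mathbb R^d\to\mathbb R$, and that together they have to
\begin{equation}\label{opt}
\text{minimize}\quad f(x):=\sum_{i=1}^Nf_i(x)\quad\text{over }x\in\mathbb R^d.
\end{equation}
The basic method, due to Nedi\'c and Ozdaglar \cite{NOz}, is
\begin{equation}\label{dgd}
x_i(t+1)=\sum_{j=1}^Np_{ij}(t)x_j(t)-\delta_i(t)g_i(t),\qquad g_i(t)\in\partial f_i(x_i(t)),
\end{equation}
where $P(t)=(p_{ij}(t))$ is row-stochastic. Choi, Kim and Yun \cite{CKY} observed that \eqref{dgd} contains several other algorithms, including the subgradient-push method of \cite{NOl}. Writing $P(t,s):=P(t-1)\cdots P(s)$, they analyzed all of them under the following condition.
\begin{itemize}
\item[$(\mathcal A1)$] The positive entries of the matrices $P(t)$ are bounded away from zero, and for some $T$ we have $P(t+T,t)>0$ for all $t\geq0$.
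\end{itemize}
Unlike the usual graph condition, $(\mathcal A1)$ allows $p_{ii}(t)=0$. It enters the convergence proof through two facts \cite[Lemma 4.2]{CKY}. First, there is a unique sequence of probability vectors with $\pi(t+1)^\top P(t)=\pi(t)^\top$, and its entries are bounded away from zero. This permits the corrected step-sizes
\begin{equation}\label{step}
\delta_i(t)=\frac{\alpha(t)}{N\pi_i(t+1)},\qquad\alpha(t)\geq0.
\end{equation}
Second, $\tau(P(t,s))$ decays geometrically in $t-s$, where
\[
\tau(Q):=1-\min_{i,i'}\sum_{j}\min\{q_{ij},q_{i'j}\}
\]
is the ergodicity coefficient. We ask: \emph{how much slower can the algorithm become once the self-loops are gone?}

A single sequence can be slowed down at will by inserting identity matrices, so we pose the question for arbitrary switching. Call a finite set $\cP$ of $N\times N$ row-stochastic matrices \emph{admissible} if every sequence in $\cP$ satisfies $(\mathcal A1)$. The graph is then strongly connected at every step. The two facts above are measured by
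\[
\mu(\cP):=\inf\pi_i(t),\qquad
\lambda(\cP):=\lim_{\ell\to\infty}\ \max_{Q_1,\dots,Q_\ell\in\cP}\tau(Q_1\cdots Q_\ell)^{1/\ell},
\]
where the infimum runs over all $i$, all $t$ and all sequences in $\cP$. Thus $1/\mu$ is the size of the correction in \eqref{step}, and $1/(1-\lambda)$ is the time scale of consensus. For $0<p\leq1/N$, let $\mathfrak A(N,p)$ be the class of admissible sets whose positive entries are at least $p$. Put
\[
H:=2^N-2,\qquad B:=\binom N{\lfloor N/3\rfloor}\asymp\frac{(27/4)^{N/3}}{\sqrt N}.
\]

Our answer has two parts. The first concerns the matrices. Theorem \ref{main} states that
\[
p^H\leq\inf_{\mathfrak A(N,p)}\mu\leq\big((N-1)p\big)^H,\qquad
p^{7B}\leq\inf_{\mathfrak A(N,p)}(1-\lambda)\leq p^{B/22},
\]
the latter for $N\geq9$. With self-loops, the exponents are at most $N-1$ and $\lfloor N/2\rfloor$.

The second part concerns the algorithm. With the step-sizes \eqref{step} and the best choice of $\alpha(t)$, the worst-case number of iterations for accuracy $\varepsilon$ is $p^{-H}\varepsilon^{-2}$, up to a factor $\ln(1/p)$ and factors depending only on $N$ (Theorem \ref{complexity}). With completely arbitrary step-sizes it is still doubly exponential in $N$, even on undirected stars with equal weights (Theorem \ref{anystep}).

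The closest earlier results concern zero patterns. Cohen and Sellers \cite{CS} proved that all products of length $H$ from an admissible set are positive and that this length is sharp. Wu and Zhu \cite{WZ} attained it with only $N$ matrices. Together with \cite[Lemma 4.2]{CKY}, this bounds both of our exponents by $H$. It does not decide whether they are that large. For example, a single primitive matrix may need $(N-1)^2+1$ factors to become positive, yet its stationary probabilities are at least $p^{N-1}/N$. We find that the bound $H$ is exact for $\mu$ and exponentially too large for $\lambda$.

For the larger class of all sets with $\lambda<1$, which goes back to Wolfowitz \cite{Wo}, the works \cite{Paz,BO,CHJ} bound the lengths of the products needed to decide convergence. Our construction shows that the exponent of the convergence rate in that class has order $3^N$ (Proposition \ref{paz}). We refer to \cite{No} for rates without self-loops under additional structure, and to \cite{OM} for the rate as a joint spectral radius. Singly exponential examples with self-loops appear in \cite{AKL,OT}. Doubly exponential times are known in the different problem of steering a partially observed chain to a target at least cost \cite{CCGK}. We are not aware of an earlier doubly exponential lower bound for admissible sets, or of an upper bound with exponent of order $B$.

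{\bf Notation.}
\begin{itemize}
\item We write $V=\{1,\dots,N\}$, $\e_i$ for the unit vectors and $1_N$ for the vector of ones. Inequalities and absolute values of vectors and matrices are entrywise.
\item For $U\subseteq V$, let $\nu(U):=\sum_{i\in U}\nu_i$. If $U\neq\emptyset$, then $\sigma_U$ is the uniform probability vector on $U$.
\item For a row-stochastic $Q$, let $UQ:=\{j:q_{ij}>0\text{ for some }i\in U\}$. This action respects unions and matrix products. A \emph{trajectory} is a sequence $U_s=U_0Q_1\cdots Q_s$ with $U_0\neq\emptyset$ and $Q_s\in\cP$. All its terms are nonempty.
\item A matrix has \emph{equal weights} if each row is uniform on its support.
\end{itemize}

Section 2 constructs the slow families, and Section 3 collects known facts. The main theorem is stated and discussed in Section 4, applied to the algorithms in Section 5, and proved in Section 6.

\section{Construction of slow consensus matrices}
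The first family below makes $\mu$ small, and the second makes $1-\lambda$ small.

\begin{exm}\label{star}{\bf Stars that count in binary:}
For each $k\in V$, let $S_k$ be a row-stochastic matrix whose $i$-th row has support
\[
\{k\}\ \text{ if }i<k,\qquad V\ \text{ if }i=k,\qquad\{i,k\}\ \text{ if }i>k.
\]
Its graph is the undirected star with center $k$, in which the leaves $i<k$ have no self-loop. We call $\{S_1,\dots,S_N\}$ a \emph{star family with parameter $\theta\in(0,1)$} if, for every $k$, all entries in column $k$ of $S_k$ are at least $1-\theta$. Equal weights give $\theta=1-1/N$. Let $\mathcal S_p$ be the family in which every positive entry of $S_k$ outside column $k$ equals $p$. It has parameter $(N-1)p$, and all its positive entries are at least $p$.

For nonempty $U$ we have
\[
US_k=V\ \text{ if }k\in U,\qquad US_k=\{k\}\cup\{i\in U:i>k\}\ \text{ if }k\notin U.
\]
Hence $b(U):=\sum_{i\in U}2^{i-1}$ increases strictly along every trajectory until it reaches $V$, where the trajectory stays. So every star family is admissible. The idea of running through all subsets with $N$ matrices is due to \cite{WZ}. What we need in addition is an estimate of the weights.

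If $US_k\cup\{k\}\subseteq U'$, then the rows of $S_k$ indexed by $U$ put no weight outside $U'$, and the other rows put at most $\theta$ there. Thus every probability vector $\nu$ satisfies
\begin{equation}\label{shrink}
(\nu^\top S_k)(V\setminus U')\leq\theta\,\nu(V\setminus U).
\end{equation}
For $0\leq a<2^N$, let $J_a$ be the set with $b(J_a)=a$, and for $a\geq1$ let $k(a):=\min J_a$. The set $J_{a-1}$ is obtained from $J_a$ by replacing $k(a)$ with $1,\dots,k(a)-1$. Therefore $J_{a-1}S_{k(a)}\subseteq J_a$. Since $J_H=V\setminus\{1\}$, repeated use of \eqref{shrink} gives
\begin{equation}\label{word}
\big(\nu^\top S_{k(1)}S_{k(2)}\cdots S_{k(H)}\big)_1\leq\theta^H.
\end{equation}
Given an integer $c$, put $P(t)=S_{k(a)}$, where $1\leq a\leq H$ and $a\equiv c-t\pmod H$. For $t\equiv c$, the matrix $P(t+H,t)$ is the product in \eqref{word}. Taking $\nu=\pi(t+H)$, we get
\begin{equation}\label{sometimes}
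\pi_1(t)\leq\theta^H\qquad\text{whenever }t\equiv c\pmod H.
\end{equation}

A second sequence keeps $\pi_1(t)$ small at all times. Let $L:=2^{N-2}$. Since $J_{2a-2}\subseteq J_{2a-1}$, we have $J_{2a-2}S_{k(2a)}\subseteq J_{2a}$. As $1\notin J_{2a}$, it follows from \eqref{shrink} that
\[
\big(\nu^\top S_{k(2)}S_{k(4)}\cdots S_{k(2a)}\big)_1\leq\theta^a\qquad(1\leq a<2L).
\]
Moreover $k(2a+2L)=k(2a)$ for $1\leq a<L$. Put $P(t)=S_{k(2j)}$, where $1\leq j\leq L$ and $j\equiv-t\pmod L$. For any $t$, choose $a\equiv-t\pmod L$ with $L\leq a<2L$. Then $P(t+a,t)$ is the product just displayed, so
\begin{equation}\label{always}
\pi_1(t)\leq\theta^{2^{N-2}}\qquad\text{for all }t\geq0.
\end{equation}
\end{exm}

\begin{exm}\label{relay}{\bf Two groups that almost never mix:}
A \emph{frame} $(C,u,C',u')$ consists of two nonempty sets and two vertices such that $C,\{u\},C',\{u'\}$ are pairwise disjoint. Write $\hat C=C\cup\{u\}$ and $\hat C'=C'\cup\{u'\}$. Given frames $(C_a,u_a,C_a',u_a')$ for $1\leq a\leq h$, define row-stochastic matrices $R_1,\dots,R_h$ as follows.
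\begin{itemize}
\item For $a<h$, the rows of $R_a$ indexed by $C_a$ equal $\sigma_{C_{a+1}}$, and row $u_a$ equals $(1-p)\sigma_{C_{a+1}}+p\,\e_{u_{a+1}}$.
\item The rows of $R_h$ indexed by $C_h$ equal $(1-p)\sigma_{C_1}+p\,\e_{u_1}$.
\item The same two rules hold with primes.
\item All remaining rows, including rows $u_h$ and $u_h'$ of $R_h$, equal $\sigma_V$.
\end{itemize}
All positive entries are at least $p$ when $p\leq1/N$. Using one matrix for each step along a prescribed list of sets is a known device, see \cite{CS,CHJ}. The new element is the pair $u_a,u_a'$. These vertices are the only route between the two groups, and their weight decays for a whole period before the route opens.

To make this precise, let $\nu_a:=(1-p^a)\sigma_{C_a}+p^a\e_{u_a}$, and define $\nu_a'$ in the same way. Then
\[
\nu_a^\top R_a=\nu_{a+1}^\top\quad(a<h),\qquad\nu_h^\top R_h=(1-p^h)\nu_1^\top+p^h\sigma_V^\top,
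\]
and likewise with primes. Subtracting, we obtain
\begin{equation}\label{eigen}
(\nu_1-\nu_1')^\top R_1\cdots R_h=(1-p^h)(\nu_1-\nu_1')^\top.
\end{equation}
It remains to make $h$ large while keeping $(\mathcal A1)$ for \emph{every} order of the matrices. This is done in Lemma \ref{packing}.
\end{exm}

Table 1 lists the exponents to which these examples lead.

\begin{table}[ht]
\centering
\caption{\bf Worst-case exponents of $1/p$ as $p\to0$}
\begin{tabular}{|l|c|c|c|}
\hline
Quantity & With self-loops & From \cite{CKY,CS} & This paper\\
\hline
$1/\mu$ & $\leq N-1$ & $\leq2^N-2$ & $=2^N-2$\\
$1/(1-\lambda)$ & $\leq\lfloor N/2\rfloor$ & $\leq2^N-2$ & $\asymp\binom N{\lfloor N/3\rfloor}$\\
Iterations of \eqref{dgd}--\eqref{step} & $\leq N-1$ & --- & $=2^N-2$\\
\hline
\end{tabular}
\end{table}

\section{Properties of admissible sets}
We use two standard properties of $\tau$, see \cite{Se}:
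\begin{equation}\label{tau}
\tau(Q)=\max_{v\neq0,\ v^\top1_N=0}\frac{\|Q^\top v\|_1}{\|v\|_1},\qquad\tau(QQ')\leq\tau(Q)\tau(Q').
\end{equation}
By submultiplicativity, the limit defining $\lambda(\cP)$ exists for every finite set $\cP$ of row-stochastic matrices and equals the infimum over $\ell$.

\begin{lem}\label{rate}
Let $0<\epsilon\leq1$.
\begin{enumerate}
\item If every product of length $\ell$ from $\cP$ has $\tau\leq1-\epsilon$, then $1-\lambda(\cP)\geq\epsilon/\ell$.
\item The set in Example \ref{relay} satisfies $1-\lambda\leq p^h$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) We have $\lambda\leq(1-\epsilon)^{1/\ell}\leq1-\epsilon/\ell$.

(2) By \eqref{eigen} and \eqref{tau}, $\tau((R_1\cdots R_h)^j)\geq(1-p^h)^j$ for all $j$. Hence $\lambda\geq(1-p^h)^{1/h}\geq1-p^h$.
\end{proof}

The next lemma is essentially the theorem of Cohen and Sellers. We include the short proof because statement (2) is our main tool.

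\begin{lem}[\cite{CS}]\label{cs}
For a finite set $\cP$ of row-stochastic matrices, the following are equivalent.
\begin{enumerate}
\item $\cP$ is admissible.
\item $VP=V$ for all $P\in\cP$, and no trajectory visits a set other than $V$ twice.
\item Every product of length $H$ from $\cP$ is positive.
\end{enumerate}
\end{lem}
\begin{proof}
Assume (1), and let $Q$ be a product of length at least one. Applying $(\mathcal A1)$ to a periodic sequence shows that some power of $Q$ is positive. Hence $VQ=V$, and $UQ=U\neq\emptyset$ forces $U=V$. This gives (2). There are only $H$ nonempty proper subsets of $V$, so under (2) every trajectory has $U_H=V$. This gives (3). Finally, (3) implies (1) because $\cP$ is finite.
\end{proof}

We will often use that a positive entry of a product of length $\ell$ is at least $p^\ell$.

\section{Worst-case constants under the algebraic condition}
The following is our main result on the consensus matrices.

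\begin{thm}\label{main}
Let $0<p\leq1/N$.
\begin{enumerate}
\item For $N\geq2$, every $\cP\in\mathfrak A(N,p)$ satisfies $\mu(\cP)\geq p^H$, and the family $\mathcal S_p\in\mathfrak A(N,p)$ satisfies $\mu(\mathcal S_p)\leq((N-1)p)^H$.
\item For $N\geq9$, every $\cP\in\mathfrak A(N,p)$ satisfies $1-\lambda(\cP)\geq p^{7B}$, and some $\cP\in\mathfrak A(N,p)$ satisfies $1-\lambda(\cP)\leq p^{B/22}$.
\end{enumerate}
\end{thm}

We have not determined the best constants in place of $7$ and $1/22$. The fraction $N/3$ arises because two separated groups and the remaining agents split $V$ into three parts. By Lemma \ref{cs} none of the parts can recur, and one of them is always of size at most $N/3$.

\begin{rem}\label{loops}
The situation with self-loops is well known. If $\cP$ is admissible, $P\in\cP$ and $\emptyset\neq U\neq V$, then $UP\not\subseteq U$, since a power of $P$ is positive. If all diagonals are positive, a trajectory therefore gains a vertex at every step until it reaches $V$. Products of length $N-1$ are then positive, and in a product of length $\lfloor N/2\rfloor$ any two rows have overlapping supports. Thus $\mu\geq p^{N-1}$ and $1-\lambda\geq p^{\lfloor N/2\rfloor}/N$. For any $\cP\in\mathfrak A(N,p)$, the same argument applies to $\{(I_N+P)/2:P\in\cP\}$, with $p/2$ in place of $p$.
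\end{rem}

\begin{rem}
The classical way to bound $\lambda$ is through the scrambling index, the least $\ell$ such that all products of length $\ell$ have $\tau<1$. It gives $1-\lambda\geq p^\ell/\ell$, and this cannot prove part (2). Indeed, let $N\geq4$ be even, and list the $h=\frac12\binom N{N/2}$ partitions of $V$ into halves as $\{F_a,V\setminus F_a\}$. For $a<h$, let $Q_a$ have rows $\sigma_{F_{a+1}}$ on $F_a$ and rows $\sigma_{V\setminus F_{a+1}}$ elsewhere. A nonempty set is sent by $Q_a$ to $V$, to a set of larger size, or from partition $a$ to partition $a+1$. So the family is admissible by Lemma \ref{cs}. However, $\tau(Q_1\cdots Q_{h-1})=1$, and $h\asymp2^N/\sqrt N$ is exponentially larger than $B$.
\end{rem}

The exponent $B$ is specific to $(\mathcal A1)$. If we require only that every sequence reaches consensus, the base changes to $3$. Let $D_n:=(3^n-2^{n+1}+1)/2$, the number of unordered pairs of disjoint nonempty subsets of an $n$-element set.

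\begin{prop}\label{paz}
Let $N\geq4$ and $0<p\leq1/N$. Among finite sets of $N\times N$ row-stochastic matrices with positive entries at least $p$ and with $\lambda<1$, we have
\[
p^{D_N}/D_N\leq\inf(1-\lambda)\leq p^{D_{N-2}}.
\]
\end{prop}
\begin{proof}
Paz \cite[Theorem 4.7, p.~90]{Paz} proved that for such a set every product of length $D_N$ has $\tau<1$, and hence $\tau\leq1-p^{D_N}$. Lemma \ref{rate}(1) gives the first inequality.

For the second, list the $h=D_{N-2}$ unordered pairs $\{C_a,C_a'\}$ of disjoint nonempty subsets of $\{1,\dots,N-2\}$ in order of nondecreasing total size. Use Example \ref{relay} with $u_a=N-1$ and $u_a'=N$. By Lemma \ref{rate}(2), it suffices to show that $\lambda<1$.

Suppose that two trajectories $U_s,U_s'$, driven by the same matrices, are disjoint for $0\leq s\leq\ell$. Let $R_a$ be the matrix applied at a time $s<\ell$. Neither set contains the index of a row equal to $\sigma_V$. They cannot both meet $\hat C_a$, and they cannot both meet $\hat C_a'$. So one lies in $\hat C_a$ and the other in $\hat C_a'$.

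Consequently, for $s\geq1$, the intersections of $U_s,U_s'$ with $\{1,\dots,N-2\}$ form a listed pair, say number $j_s$. Let $c_s:=|(U_s\cup U_s')\cap\{N-1,N\}|$. If $R_a$ with $a<h$ is applied, then $c_{s+1}=c_s$. Also pair $j_s$ is contained in pair $a$, so $j_s\leq a<j_{s+1}$. If $R_h$ is applied, then $c_s=0$ and $c_{s+1}=2$. Thus $(c_s,j_s)$ increases lexicographically, and $\ell\leq3h$. All products of length $3h+1$ therefore have $\tau<1$.
\end{proof}

The extremal sets for $\lambda$ have exponentially many members. A doubly exponential consensus time already occurs for $N/2$ undirected trees with equal weights.

\begin{exm}{\bf Two joined stars:}
Let $N=2m$ with $m\geq3$. For $1\leq k\leq m$, take two copies of the graph of $S_k$ on $m$ vertices, join their centers, and use equal weights. Joined stars with moving centers also underlie the exponential example with self-loops in \cite{OT}. By Example \ref{star}, a trajectory fills one copy within $2^m-2$ steps. It then enters the other copy and fills it as well. So the family is admissible.

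With $\beta=1/(m+1)$ and $E_k=\e_k\e_k^\top$, the matrices have the form
\[
\begin{pmatrix}S_k-\beta E_k&\beta E_k\\ \beta E_k&S_k-\beta E_k\end{pmatrix},
\]
where $\{S_k\}$ is a star family on $m$ vertices with parameter $\theta=1-2\beta$. On row vectors $(v^\top,-v^\top)$ they act through the nonnegative matrices $S_k-2\beta E_k$.

Choose the centers $k_s$ as in the sequence giving \eqref{always}, and let $\pi(s)$ belong to that sequence of $m\times m$ matrices. Set $v_t=\pi(t)$ and $v_s^\top=v_{s+1}^\top(S_{k_s}-2\beta E_{k_s})$ for $s<t$. Then $0\leq v_s\leq\pi(s)$. Since $(S_k)_{k1}\geq\beta$, we have
\[
\|v_{s+1}\|_1-\|v_s\|_1\leq2\beta\,\pi_{k_s}(s+1)\leq2\pi_1(s)\leq2\theta^{2^{m-2}}.
\]
By \eqref{tau}, the sequence of $N\times N$ matrices satisfies
\[
\tau(P(t,0))\geq1-2t\exp\Big(-\frac{2^{m-1}}{m+1}\Big)\qquad(t\geq0).
\]
\end{exm}

\section{Application to the optimization algorithms}
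We normalize \eqref{opt} as follows. All subgradients have Euclidean norm at most $1$, and all agents start at a common point $x_0$ within distance $1$ of a minimizer $x^*$. The error after $n$ iterations is
\[
\mathcal E_n:=\frac1n\sum_{t=0}^{n-1}\max_{i}\frac{f(x_i(t))-f(x^*)}N.
\]

\subsection{The corrected step-sizes}
The usual analysis bounds the disagreement between agents by a multiple of $1/(\mu(1-\lambda))$, as in \cite[Theorem 2]{NOl}. Estimating these two factors separately would not give the exact exponent. The following lemma treats them together, using the standard splitting of Doeblin.

\begin{lem}\label{relative}
Let $0<\eta\leq1/N$. Let $Q=Q_1\cdots Q_\ell$, $\ell\geq0$, be a product of row-stochastic matrices in which every product of $T$ consecutive factors has all entries at least $\eta$. Let $\rho\geq\eta1_N$ be a probability vector. Then for all $i$,
\[
|(\e_i-\rho)^\top Q|\leq\kappa_{\lfloor\ell/T\rfloor}\,\rho^\top Q,
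\]
where the numbers $\kappa_q\geq0$ depend only on $q,N,\eta$ and satisfy
\[
\sum_{q\geq0}\kappa_q\leq\frac1\eta\Big(1+\ln\frac1{N\eta}\Big).
\]
\end{lem}
\begin{proof}
Put $\gamma=1-N\eta$, $c_q=1+\gamma+\dots+\gamma^q$ and $\kappa_q=\gamma^q/(\eta c_q)$, with $\gamma^0=1$. For $q\geq1$ we have $\gamma^q/c_q=1-c_{q-1}/c_q\leq\ln(c_q/c_{q-1})$. Since $c_q\leq1/(N\eta)$, the bound on the sum follows.

Let $v_q$ and $\rho_q$ be the row vectors obtained by multiplying $(\e_i-\rho)^\top$ and $\rho^\top$ by $Q_1\cdots Q_{qT}$. Write the product of the next $T$ factors as $\eta1_N1_N^\top+W_q$. Then $W_q\geq0$ has row sums $\gamma$. The entries of $v_q$ sum to zero, so
\[
v_{q+1}=v_qW_q,\qquad\rho_{q+1}=\rho_qW_q+\eta1_N^\top.
\]
Hence $\|v_q\|_1\leq2\gamma^q$, and the zero sum gives $|v_q|\leq\gamma^q1_N^\top$.

We claim that $\eta c_q|v_q|\leq\gamma^q\rho_q$. For $q=0$ this follows from $\rho\geq\eta1_N$. If it holds for $q$, then $c_{q+1}=\gamma c_q+1$ yields
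\[
\eta c_{q+1}|v_{q+1}|\leq\gamma\eta c_q|v_q|W_q+\eta\gamma^{q+1}1_N^\top\leq\gamma^{q+1}\big(\rho_qW_q+\eta1_N^\top\big)=\gamma^{q+1}\rho_{q+1}.
\]
To finish, take $q=\lfloor\ell/T\rfloor$ and multiply by the remaining nonnegative factors.
\end{proof}

\begin{lem}\label{upper}
Suppose that $(\mathcal A1)$ holds with a given $T$ and that all positive entries are at least $p$, where $p\leq1/N$. Put $K:=T^2p^{-T}\ln(e/p)$. Then \eqref{dgd}--\eqref{step} with $\alpha(t)\equiv\alpha:=(7Kn)^{-1/2}$ satisfies $\mathcal E_n\leq\sqrt{7K/n}$.
\end{lem}
\begin{proof}
For any step-sizes, the average $\bar x(t):=\sum_i\pi_i(t)x_i(t)$ obeys
\begin{equation}\label{mean}
\bar x(t+1)=\bar x(t)-\sum_i\pi_i(t+1)\delta_i(t)g_i(t).
\end{equation}
Under \eqref{step}, the last sum is $\frac{\alpha(t)}N\sum_ig_i(t)$. Iterating \eqref{dgd} and \eqref{mean} gives
\begin{equation}\label{disagree}
x_i(t)-\bar x(t)=-\frac\alpha N\sum_{s=1}^t\sum_{k=1}^N\Big(\frac{P(t,s)_{ik}}{\pi_k(s)}-1\Big)g_k(s-1).
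\end{equation}
We have $\pi(t)^\top=\pi(t+T)^\top P(t+T,t)\geq p^T1_N^\top$. So Lemma \ref{relative} applies with $Q=P(t,s)$, $\rho=\pi(t)$ and $\eta=p^T$, and it gives
\[
\|x_i(t)-\bar x(t)\|_2\leq\alpha T\sum_q\kappa_q\leq\alpha K.
\]
The rest is the standard subgradient estimate. By convexity and the bound on the subgradients,
\[
\langle g_i(t),\bar x(t)-x^*\rangle\geq f_i(\bar x(t))-f_i(x^*)-2\alpha K.
\]
Therefore
\[
\|\bar x(t+1)-x^*\|_2^2\leq\|\bar x(t)-x^*\|_2^2-\frac{2\alpha}N\big(f(\bar x(t))-f(x^*)\big)+\alpha^2(1+4K).
\]
Sum over $t<n$, and use $f(x_i(t))\leq f(\bar x(t))+N\alpha K$ and $K\geq1$. We get $\mathcal E_n\leq\frac1{2\alpha n}+\frac72\alpha K=\sqrt{7K/n}$.
\end{proof}

Let $n(\cP,\varepsilon)$ be the least $n$ for which some sequence $\alpha(t)\geq0$ guarantees $\mathcal E_n\leq\varepsilon$ in \eqref{dgd}--\eqref{step}. The guarantee must hold for all sequences in $\cP$, all normalized problems and all choices of subgradients.

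\begin{thm}\label{complexity}
For $N\geq2$, $0<p\leq1/N$ and $0<\varepsilon<1/2$,
\[
\frac1{8NH(N-1)^H}\cdot\frac1{p^H\varepsilon^2}\leq\sup_{\cP\in\mathfrak A(N,p)}n(\cP,\varepsilon)\leq8H^2\ln(e/p)\cdot\frac1{p^H\varepsilon^2}.
\]
\end{thm}
\begin{proof}
The upper bound follows from Lemmas \ref{cs} and \ref{upper} with $T=H$.

For the lower bound take $\cP=\mathcal S_p$, $\theta=(N-1)p$, $d=1$ and $x_0=0$. Suppose that $\alpha(t)$ guarantees $\mathcal E_n\leq\varepsilon$, and put $\Sigma=\sum_{t=0}^{n-2}\alpha(t)$.

First let $f_i(x)=\beta|x-1|$ for all $i$, where $\beta=1/\max\{1,2\Sigma\}$. By \eqref{mean}, $\bar x(t)\leq1/2$ for $t<n$. So at each such time some agent has $x_i(t)\leq1/2$, and $\varepsilon\geq\beta/2$. Since $\varepsilon<1/2$, this forces $\Sigma\geq1/(4\varepsilon)$.

Next let $f_i(x)=|x-1|$ for all $i$, with subgradients chosen in $\{-1,1\}$. Put $r(t)=\max_i|x_i(t)-1|$. By \eqref{dgd},
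\begin{equation}\label{kick}
|\delta_1(t)g_1(t)|=\Big|x_1(t+1)-\sum_jp_{1j}(t)x_j(t)\Big|\leq r(t+1)+r(t).
\end{equation}
Choose $c$ so that the times $t\leq n-2$ with $t+1\equiv c\pmod H$ contribute at least $\Sigma/H$ to $\Sigma$. For the sequence in \eqref{sometimes}, we obtain
\[
2n\varepsilon\geq2\sum_{t<n}r(t)\geq\sum_{t=0}^{n-2}\delta_1(t)\geq\frac\Sigma{NH\theta^H}\geq\frac1{4\varepsilon NH\theta^H}.\qedhere
\]
\end{proof}

\subsection{Arbitrary step-sizes}
The preceding proof exploits the large corrections in \eqref{step}. Other step-sizes may lower the exponent, but they cannot bring it below $2^{N-2}$.

\begin{thm}\label{anystep}
For every star family with parameter $\theta$, there are a periodic sequence in it and a normalized problem with $d=1$ such that, for all real numbers $\delta_i(t)$, the iterates of \eqref{dgd} satisfy
\[
\mathcal E_n\geq\frac{\mathcal E_1}{1+2n\,\theta^{2^{N-2}}}\quad(n\geq1),\qquad\mathcal E_1=\frac1N.
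\]
\end{thm}
\begin{proof}
Use the sequence in \eqref{always}, and put $\zeta=\theta^{2^{N-2}}$. Let $x_0=0$, $f_1(x)=|x-1|$ and $f_i=0$ for $i>1$. With $r(t)$ as above, $\sum_{t<n}r(t)=nN\mathcal E_n$. By \eqref{mean} and \eqref{kick}, we have $|\bar x(t)|\leq2\zeta nN\mathcal E_n$ for $t<n$. Averaging the inequality $r(t)\geq1-|\bar x(t)|$ over $t<n$ gives $N\mathcal E_n\geq1-2\zeta nN\mathcal E_n$, which is the claim.
\end{proof}

The step-sizes here may depend on all the costs and on all future matrices. With equal weights, halving the initial error still takes at least $\frac12\exp(2^{N-2}/N)$ iterations. If each agent instead keeps half of its own value before descending, then Remark \ref{loops} and Lemma \ref{upper} show that $\exp(O(N\ln N))$ iterations suffice, over the same communication links.

\subsection{The push-sum algorithms}
Let $A(t)=(a_{ij}(t))$ be column-stochastic, and let $y(t+1)=A(t)y(t)$ with $y(0)=1_N$. The subgradient-push method \cite{NOl} and its variant from \cite{CKY} are, respectively,
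\begin{align*}
w_i(t+1)&=\sum_ja_{ij}(t)\big(w_j(t)-\alpha g_j(t)\big),\\
w_i(t+1)&=\sum_ja_{ij}(t)w_j(t)-\alpha g_i(t).
\end{align*}
Here $w_i(0)=x_0$, $x_i(t)=w_i(t)/y_i(t)$ and $g_i(t)\in\partial f_i(x_i(t))$.

\begin{cor}
Suppose that all $A(t)^\top$ belong to some $\cP\in\mathfrak A(N,p)$. Then $y_i(t)\geq Np^H$, and both algorithms satisfy the conclusion of Lemma \ref{upper} with $T=H$. For $\cP=\mathcal S_p$, there is a periodic sequence with $y_1(t)\leq N((N-1)p)^H$ at all positive multiples $t$ of $H$.
\end{cor}
\begin{proof}
For $t\geq H$, the lower bound on $y_i(t)$ follows from Lemma \ref{cs}(3). For $t<H$ we have $y_i(t)\geq p^t\geq Np^H$, since no $A(s)$ has a zero row. The last assertion follows from \eqref{word}.

Put $\rho(t)=y(t)/N$ and $\bar x(t)=\frac1N\sum_iw_i(t)$. Then $\bar x(t+1)=\bar x(t)-\frac\alpha N\sum_ig_i(t)$. The identity \eqref{disagree} holds with the ratio replaced by $A(t,s')_{ik}/\rho_i(t)$, where $s'=s-1$ for the first algorithm and $s'=s$ for the second. Lemma \ref{relative}, with $Q=A(t,s')^\top$ and $\rho=\rho(s')$, again gives $\|x_i(t)-\bar x(t)\|_2\leq\alpha K$. The rest of the proof of Lemma \ref{upper} is unchanged.
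\end{proof}

\section{Proof of Theorem \ref{main}}
Throughout the three lemmas below, $N\geq9$ and $m=\lfloor N/3\rfloor$, so that $B=\binom Nm$. The first says that two trajectories can stay disjoint for a long time only by becoming complementary.

\begin{lem}\label{three}
Let $\cP$ be admissible, and let $Q$ be a product of length $M:=6B-1$ from $\cP$. If $U,U'$ are nonempty and $UQ\cap U'Q=\emptyset$, then $UQ\cup U'Q=V$.
\end{lem}
\begin{proof}
Suppose not, and let $U_s,U_s'$, $0\leq s\leq M$, be the two trajectories. Trajectories that meet continue to meet, and trajectories that cover $V$ continue to cover it. Hence for each $s$ the sets
\[
U_s,\qquad U_s',\qquad Z_s:=V\setminus(U_s\cup U_s')
\]
partition $V$ into three nonempty parts. The sequences $U_s$, $U_s'$ and $U_s\cup U_s'$ are all trajectories that avoid the value $V$. By Lemma \ref{cs}, none of the sequences $U_s$, $U_s'$, $Z_s$ has a repeated term. At each time one of the three parts has at most $m$ elements, so
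\[
6B=M+1\leq3\sum_{j=1}^m\binom Nj.
\]
But $\binom N{j-1}/\binom Nj=j/(N-j+1)<1/2$ for $j\leq m$. So the sum is less than $2B$, a contradiction.
\end{proof}

Two complementary trajectories may stay disjoint for much longer than $M$ steps. The next lemma shows that this waiting costs no further powers of $p$.

\begin{lem}\label{overlap}
If $\cP\in\mathfrak A(N,p)$, then every product $Q_1\cdots Q_H$ from $\cP$ has $\tau\leq1-p^{6B}/N$.
\end{lem}
\begin{proof}
Fix $i\neq i'$, and let $\nu_s,\nu_s'$ be rows $i,i'$ of $Q_1\cdots Q_s$. By \eqref{tau}, their overlap
\[
\omega_s:=\sum_j\min\{(\nu_s)_j,(\nu_s')_j\}=1-\tfrac12\|\nu_s-\nu_s'\|_1
\]
is nondecreasing in $s$. By Lemma \ref{cs}, there is a first time $t\leq H$ with $\omega_t>0$. It suffices to prove that $\omega_t\geq p^{M+1}/N$.

If $t\leq M$, then $\omega_t\geq p^t\geq p^M$. Otherwise put $s=t-M-1\geq0$, and choose $j,j'$ with $(\nu_s)_j\geq1/N$ and $(\nu_s')_{j'}\geq1/N$. The sets
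\[
\{j\}Q_{s+1}\cdots Q_{t-1}\qquad\text{and}\qquad\{j'\}Q_{s+1}\cdots Q_{t-1}
\]
are contained in the supports of $\nu_{t-1}$ and $\nu_{t-1}'$, which are disjoint. By Lemma \ref{three} the two sets cover $V$, so they are \emph{equal} to those supports. Their images under $Q_t$ therefore intersect.

Thus rows $j$ and $j'$ of $Q_{s+1}\cdots Q_t$ have positive entries in a common column, and both entries are at least $p^{M+1}$. In that column, both $\nu_t$ and $\nu_t'$ are at least $p^{M+1}/N$.
\end{proof}

We now choose the frames in Example \ref{relay}. Lemma \ref{three} suggests that each group should hold about a third of the agents.

\begin{lem}\label{packing}
There are $h\geq B/22$ frames, with $|C_a|=|C_a'|=m-1$, for which $\{R_1,\dots,R_h\}$ is admissible.
\end{lem}
\begin{proof}
Consider frames with $|C|=|C'|=m-1$. The \emph{sets of a frame} are the eight nonempty sets $X\cup X'$ with
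\[
X\in\{\emptyset,C,\hat C\},\qquad X'\in\{\emptyset,C',\hat C'\}.
\]
Their sizes are $m-1$, $m$, $2m-2$, $2m-1$, $2m$, with multiplicities $2,2,1,2,1$. These five sizes are distinct because $m\geq3$. We have $\binom Nj\geq B$ for $m\leq j\leq2m$, since $2m\leq N-m$. Also
\[
\binom N{m-1}=\frac{m}{N-m+1}B\geq\frac m{2m+3}B\geq\frac B3.
\]
Each of the eight sets of a uniformly random frame is uniform among the sets of its size. So a random frame shares a set with a given frame with probability at most
\[
\frac{4\cdot3+4+1+4+1}B=\frac{22}B.
\]
Take a maximal collection of frames no two of which share a set, and number them $1,\dots,h$. By maximality, every frame shares a set with one of them. Hence $22h/B\geq1$.

We verify Lemma \ref{cs}(2). Each $R_a$ has a row equal to $\sigma_V$ because $2m<N$, so $VR_a=V$. Define $\phi(U)=a$ if $U$ is a set of frame $a$, and $\phi(U)=0$ if $U$ is a set of none of the chosen frames. This is well defined by our choice. It suffices to show that, whenever $U\neq\emptyset$ and $UR_a\neq V$,
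\begin{equation}\label{lex}
\big(|UR_a|,\phi(UR_a)\big)>\big(|U|,\phi(U)\big)\quad\text{in lexicographic order}.
\end{equation}

Suppose that $a<h$. Then $U\subseteq\hat C_a\cup\hat C_a'$. Let $W$ be the smallest set of frame $a$ that contains $U$. By the definition of $R_a$, the image $UR_a$ is the corresponding set of frame $a+1$, and it has size $|W|$. If $U\neq W$, the size increases. If $U=W$, the size is unchanged and $\phi$ increases from $a$ to $a+1$.

Suppose that $a=h$. Then $U\subseteq C_h\cup C_h'$. If $U$ meets only one of these two sets, then $|U|\leq m-1$ and $|UR_h|=m$. If it meets both, then $|U|\leq2m-2$ and $|UR_h|=2m$. This proves \eqref{lex}.
\end{proof}

\begin{rem}
Admissibility depends only on the supports, and \eqref{eigen} holds for every $p\in(0,1)$. Taking $p=1/m$ with these frames gives an admissible set with equal weights and $1-\lambda\leq m^{-B/22}$. Every admissible set with equal weights belongs to $\mathfrak A(N,1/N)$. Combined with Theorem \ref{main}(2), this shows that the worst value of $1/(1-\lambda)$ for equal weights is $N^{\Theta(B)}$.
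\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
(1) By Lemma \ref{cs}, all entries of $P(t+H,t)$ are at least $p^H$. Hence so are the entries of $\pi(t)^\top=\pi(t+H)^\top P(t+H,t)$. The assertion about $\mathcal S_p$ is \eqref{sometimes} with $\theta=(N-1)p$.

(2) Lemmas \ref{overlap} and \ref{rate}(1) give $1-\lambda(\cP)\geq p^{6B}/(NH)$. For $N\geq9$ we have $NH\leq N^N\leq p^{-B}$, so $1-\lambda(\cP)\geq p^{7B}$. The set in Lemma \ref{packing} belongs to $\mathfrak A(N,p)$, and by Lemma \ref{rate}(2) it satisfies $1-\lambda\leq p^h\leq p^{B/22}$.
\end{proof}

\end{document}
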